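\documentclass[english,onecolumn]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\allowdisplaybreaks[1]
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}

\begin{document}
\title{Worst-Case Pointwise Redundancy in One-Shot Lossy Compression}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The pointwise source-distortion-wise redundancy of a variable-length
lossy code is its length minus the tilted information at the realized
distortion. Li showed that, under an expected distortion constraint, the
probability that this redundancy reaches $\gamma$ can be kept below
$2^{-\gamma+2}$. We find the best possible bound, in the worst case over
sources and distortion measures satisfying the usual regularity
conditions, where the code may depend on $\gamma$. Without the
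prefix-free condition, it is exactly $e^{1-2^{\gamma}}$ for every
$\gamma\ge0$ if common randomness is available, and
$(1+o(1))e^{1-2^{\gamma}}$ as $\gamma\to\infty$ if it is not. For schemes
that use common randomness to simulate the optimal test channel exactly,
over finite alphabets, it is exactly $2^{-\gamma}$. With the prefix-free
condition and a rate-distortion function at most $R$, it is
$(1+o(1))R2^{-\gamma}(1-e^{-2^{\gamma}/R})$ as $\gamma\to\infty$,
uniformly in $R\ge1$, with or without common randomness.
\end{abstract}

\section{Introduction}

The redundancy of a variable-length lossy code is usually measured by
comparing its expected length with the rate-distortion function $R(D)$.
For memoryless sources, logarithmic bounds on this difference were given
in \cite{zhang1997}, and exact coefficients were obtained recently in
\cite{fan2026}. In the one-shot setting, the Poisson functional
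representation \cite{sfrl,li2021} yields a prefix-free code with expected
length at most $R(D)+\log(R(D)+1)+O(1)$. The optimal constant term in the
underlying channel simulation bound was found in \cite{li2026}, and the
optimal one-shot expected length for each source was characterized within
a constant in \cite{flamich2026}.

Pointwise redundancy, studied in \cite{konto2000}, instead compares the
length with the information in the realization being compressed. Li
\cite{li2024} introduced the \emph{pointwise source-distortion-wise
redundancy} (PSDR), which is the length minus the tilted information
evaluated at the distortion actually incurred. Under the constraint that
the expected distortion is at most $D$, he constructed a code without the
prefix-free condition satisfying
\begin{equation}
\PP(\mathrm{PSDR}\ge\gamma)\le2^{-\gamma+2}\label{eq:li1}
\end{equation}
for all $\gamma$, and, for each $\gamma$, a prefix-free code satisfying
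\begin{equation}
\PP(\mathrm{PSDR}\ge\gamma)\le
2^{-\gamma+3}\E\big[([\iota+\gamma]_{+}+1)^{2}\big],\label{eq:li2}
\end{equation}
where $\iota$ is the information density of the optimal test channel
\cite[Corollaries 5 and 8]{li2024}. We are not aware of a converse to
either bound.

In this paper, we determine how far these two bounds can be improved in
the worst case over regular sources and distortion measures (see Section
\ref{sec:main}). The optimal form of \eqref{eq:li1} is doubly
exponential. It equals $e^{1-2^{\gamma}}$ for all $\gamma\ge0$ with
common randomness, and is asymptotic to $e^{1-2^{\gamma}}$ without it. In
contrast, schemes that simulate the optimal test channel exactly cannot
guarantee less than $2^{-\gamma}$. The improvement therefore cannot come
from a better exact simulation of that channel. For prefix-free codes
with $R(D)\le R$, where $R\ge1$, the optimal bound is asymptotic to
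$R2^{-\gamma}(1-e^{-2^{\gamma}/R})$ as $\gamma\to\infty$. It starts to
decay at $\gamma\approx\log R$, whereas \eqref{eq:li2} requires
$\gamma>2\log R(D)$ and a second moment.

Several of our tools come from earlier work. Doubly exponential terms are
familiar from covering lemmas \cite{verdu2012,liu2019}. There the
codebook has a fixed size, and the bounds also involve the distribution
of the information density. The duality between covering and sampling
that we use for exact simulation is that of \cite[Theorem 3]{liu2019}.
Our converses take the source to be a random subset of the reconstruction
alphabet. Such sources appear in channel simulation converses with a
fixed subset size \cite[Lemma 2.4]{oufkir2024} and, closest to our
prefix-free example, with a random size \cite[Theorem 10]{li2026}. The
latter concerns entropy, and we need a different distribution of the size
to obtain the tail. Derandomization by Carath\'eodory's theorem is taken
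from \cite{sfrl,li2024}.

\subsection*{Notations}

We use $\log$ for the binary logarithm and $\ln$ for the natural
logarithm, and let $[a]_{+}:=\max\{a,0\}$. The set $\{0,1\}^{*}$ of
finite binary strings includes the empty string. The length of a string
and the size of a set are both written $|\cdot|$. Constants in $O(\cdot)$
are absolute. Throughout the paper, $t:=2^{\gamma}$.

\section{Main Results\label{sec:main}}

Consider a source $X\sim P_{X}$, a distortion measure
$d:\mathcal{X}\times\mathcal{Y}\to[0,\infty)$ on Polish alphabets, and a
level $D>0$. We call $(P_{X},d,D)$ an \emph{instance} if the regularity
conditions used in \cite{kostina2012,li2024} hold, namely:
$\E[\min_{y\in\mathcal{Y}_{0}}d(X,y)]<\infty$ for some finite set
$\mathcal{Y}_{0}$; the function $R(D)=\inf_{\E[d(X,Y)]\le D}I(X;Y)$ is
finite at $D$ and attained by a unique test channel $P_{Y|X}$; and
$\lambda:=-R'(D)$ exists and lies in $(0,\infty)$. Let
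$(X,Y)\sim P_{X}P_{Y|X}$ and $Q:=P_{Y}$, and define
\[
r(x,y):=\frac{2^{-\lambda d(x,y)}}{\int2^{-\lambda d(x,y')}Q(\mathrm{d}y')},
\qquad\jmath(x,y):=\log r(x,y).
\]
Our $\jmath(x,y)$ is the $\jmath(x,D,d(x,y))$ of \cite{li2024}. By
\cite[Lemma 1.4]{csiszar1974} (also see \cite[Property 1]{kostina2012}),
$r(x,\cdot)$ is the density of $P_{Y|X=x}$ with respect to $Q$. Hence
$\E[\jmath(X,Y)]=R(D)$, and $\E[r(X,y)]=1$ for $Q$-almost all $y$. Since
$\E[d(X,Y)]=D$, every reconstruction $\tilde{Y}$ satisfies
\begin{equation}
\E[d(X,\tilde{Y})]\le D\quad\Longleftrightarrow\quad
\E[\jmath(X,\tilde{Y})]\ge R(D).\label{eq:dist}
\end{equation}

In a \emph{scheme}, a possibly stochastic encoder maps $X$ to
$M\in\{0,1\}^{*}$, and a decoder maps $M$ to $\tilde{Y}$. We always
require \eqref{eq:dist}. A scheme \emph{with common randomness} may also
let both maps depend on a random variable independent of $X$. A scheme is
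\emph{prefix-free} if $M$ lies in a prefix-free set, which may depend on
the common randomness if there is any. A positive integer description $K$
is regarded as a string of length $\lfloor\log K\rfloor$. As in
\cite[Corollaries 5 and 8]{li2024}, the redundancy is defined using the
target level $D$:
\[
\mathrm{PSDR}:=|M|-\jmath(X,\tilde{Y}).
\]
We refer to the event $\mathrm{PSDR}\ge\gamma$ as an \emph{overflow}. The
best bound on its probability that is valid for all instances is
\[
\Phi(\gamma):=\sup_{\text{instances}}\;\inf_{\text{schemes}}\;
\PP(\mathrm{PSDR}\ge\gamma).
\]
Define $\Psi(R,\gamma)$ in the same way, using only instances with
$R(D)\le R$ and only prefix-free schemes. Write $\Phi_{\mathrm{cr}}$ and
$\Psi_{\mathrm{cr}}$ when common randomness is allowed, so that
$\Phi_{\mathrm{cr}}\le\Phi$ and $\Psi_{\mathrm{cr}}\le\Psi$.

Our first result is an exact formula.

\begin{thm}[With common randomness]\label{thm:cr}
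For every $\gamma\ge0$,
\[
\Phi_{\mathrm{cr}}(\gamma)=e^{1-2^{\gamma}}.
\]
Moreover, every instance has a single scheme with common randomness and
positive integer description $K$ such that, for $P_{X}$-almost all $x$
and all $\gamma$,
\[
\PP\big(\log K-\jmath(X,\tilde{Y})\ge\gamma\,\big|\,X=x\big)\le e^{1-2^{\gamma}}.
\]
\end{thm}

Removing the common randomness as in \cite{li2024} costs one bit, which
would replace this bound by roughly its square root. The next result
shows that the loss can be made negligible for large $\gamma$.

\begin{thm}[Without common randomness]\label{thm:nocr}
As $\gamma\to\infty$,
\[
e^{1-2^{\gamma}}\le\Phi(\gamma)\le\big(1+O(2^{-\gamma/2})\big)e^{1-2^{\gamma}}.
\]
The upper bound is achieved by a deterministic scheme designed for the
given $\gamma$, and also holds with $\log K$ in place of $|M|$.
\end{thm}

These schemes do not reproduce the test channel, and this is necessary.

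\begin{thm}[Exact simulation]\label{thm:sim}
Restrict the definition of $\Phi_{\mathrm{cr}}(\gamma)$ to instances with
finite alphabets, and to schemes with $(X,\tilde{Y})\sim P_{X}P_{Y|X}$.
Then its value is $2^{-\gamma}$ for every $\gamma\ge0$.
\end{thm}

To state the result for prefix-free codes, let
\[
\phi(s):=\frac{1-e^{-s}}{s}=\E[e^{-sU}]=\PP(W/U\ge s),\qquad s>0,
\]
where $U\sim\mathrm{Unif}(0,1)$ and $W\sim\mathrm{Exp}(1)$ are
independent. The function $\phi$ is decreasing, and
\begin{equation}
\phi(\kappa s)\le\phi(s)/\kappa\qquad\text{for }0<\kappa\le1.\label{eq:phi}
\end{equation}

\begin{thm}[With prefix-free condition]\label{thm:pf}
As $\gamma\to\infty$, uniformly in $R\ge1$, both $\Psi(R,\gamma)$ and
$\Psi_{\mathrm{cr}}(R,\gamma)$ equal
\[
\big(1+O(1/\gamma)\big)\,\phi(2^{\gamma}/R).
\]
Moreover, for large $R$, every instance with $R(D)\le R$ has a single
prefix-free scheme without common randomness such that, for all
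$c\in\mathbb{R}$,
\begin{equation}
\PP(\mathrm{PSDR}\ge\log R+c)\le\phi(2^{c})+O(1/\log R).\label{eq:allc}
\end{equation}
\end{thm}

Thus the worst-case tail is that of $\log(1+W)$ in Theorem \ref{thm:cr},
that of $\log(1/U)$ in Theorem \ref{thm:sim}, and asymptotically that of
$\log R+\log(W/U)$ in Theorem \ref{thm:pf}. A particular source may of
course admit a smaller redundancy. All our converses use finite alphabets
and a distortion measure with values in $\{0,1\}$.

\section{Random Subset Sources}

Fix $\alpha\in(0,1)$, and a random variable $\Theta\in(0,1]$ that takes
finitely many values and is not almost surely $1$. Let
$\mathcal{Y}=\{1,\ldots,n\}$. Given $\Theta$, let $X$ be uniformly
distributed over the subsets of $\mathcal{Y}$ of size
$\lceil n\Theta\rceil$. Take $d(x,y)=\mathbf{1}\{y\notin x\}$, and
\[
c(x):=\alpha+(1-\alpha)\frac{|x|}{n},\qquad
D:=\E\bigg[\frac{\alpha(1-|X|/n)}{c(X)}\bigg].
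\]

\begin{lem}[Random subset sources]\label{lem:subset}
For large $n$, this is an instance, with $Q$ uniform and
$r(x,y)=\alpha^{d(x,y)}/c(x)$. Moreover, for each value $\theta<1$ of
$\Theta$ and each fixed integer $N\ge0$,
\begin{equation}
\min_{\mathcal{B}\subseteq\mathcal{Y}:\,|\mathcal{B}|\le N}
\PP(X\cap\mathcal{B}=\emptyset\,|\,\Theta=\theta)\to(1-\theta)^{N}
\quad\text{as }n\to\infty.\label{eq:miss}
\end{equation}
\end{lem}

\begin{IEEEproof}
Let $r$ be the stated function and $\lambda=-\log\alpha$. The average of
$r(x,\cdot)$ over $\mathcal{Y}$ is $1$, so by symmetry $\E[r(X,y)]=1$ for
every $y$. For any channel $P_{Y'|X}$ with output distribution $Q'$, two
applications of Jensen's inequality give
\[
I(X;Y')-\E[\log r(X,Y')]
\stackrel{(a)}{\ge}-\E\Big[\log\sum_{y}Q'(y)r(X,y)\Big]
\stackrel{(b)}{\ge}0.
\]
Equality in (b) requires $Q'(x)=|x|/n$ for every set $x$ in the support
of $X$. For large $n$, the support contains all subsets of some size
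between $1$ and $n-1$, which forces $Q'$ to be uniform. Equality in (a)
then requires $P_{Y'|X}(y|x)=r(x,y)/n$. This channel does attain both
equalities, and has expected distortion $D$. It is therefore the unique
minimizer of $I(X;Y')+\lambda\E[d(X,Y')]$. Hence it uniquely attains
$R(D)$, and $-\lambda$ is a subgradient of $R$ at $D$.

If $R$ were not differentiable at $D$, the same channel would be the
minimizer for a second positive value of $\lambda$. This is impossible,
since different values of $\alpha$ give different channels. Finally, the
minimum in \eqref{eq:miss} equals
$\prod_{i=0}^{N-1}(1-\lceil n\theta\rceil/(n-i))$ for large $n$.
\end{IEEEproof}

\section{Pointwise Redundancy without Prefix-free Condition}

One example gives the converse parts of the first three theorems.

\begin{IEEEproof}[Proof of the lower bounds in Theorems \ref{thm:cr},
\ref{thm:nocr} and \ref{thm:sim}]
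By monotonicity in $\gamma$, it suffices to consider $t>1$. For an
integer $j$ with $2^{j}>t$, apply Lemma \ref{lem:subset} with
\[
\alpha=2^{-j},\qquad\Theta=\theta:=\frac{t-1}{2^{j}-1}.
\]
Then $c(x)\ge\alpha+(1-\alpha)\theta=t2^{-j}$. Hence
$\jmath(x,y)+\gamma\le0$ for $y\notin x$, and $\jmath(x,y)+\gamma\le j$
for $y\in x$. To avoid an overflow, we must have both $\tilde{Y}\in X$
and $|M|<j$.

There are $2^{j}-1$ strings of length less than $j$. Condition on the
common randomness, and apply \eqref{eq:miss} to the set of their
reconstructions. Letting $n\to\infty$ gives
\[
\Phi_{\mathrm{cr}}(\gamma)\ge\Big(1-\frac{t-1}{2^{j}-1}\Big)^{2^{j}-1},
\]
which tends to $e^{1-t}$ as $j\to\infty$. If
$(X,\tilde{Y})\sim P_{X}P_{Y|X}$, the overflow probability is also at
least $\PP(Y\notin X)=D$. This tends to $(1-\theta)/t$ as $n\to\infty$,
and then to $1/t$ as $j\to\infty$.
\end{IEEEproof}

\medskip

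We next describe the scheme for Theorem \ref{thm:cr}. The Poisson
functional representation selects the point of a Poisson process that
minimizes the ratio of its arrival time $T$ to its density. We make two
changes. The process is attached to the codebook so that a point arriving
at time $T$ has index $\lceil T\rceil$, and $T$ is replaced by $T+1$ in
the ratio. The shift pays for the rounding, and it can only decrease the
distortion.

\begin{IEEEproof}[Proof of the upper bound in Theorem \ref{thm:cr}]
The common randomness is a codebook
$\bar{Y}_{1},\bar{Y}_{2},\ldots\stackrel{iid}{\sim}Q$. Condition on
$X=x$. Let $\rho:(0,1)\to(0,\infty)$ be the nonincreasing quantile
function of $r(x,\bar{Y}_{1})$, and let $\rho(v)=0$ for $v\ge1$. Note
that $\int\rho=1$. The encoder computes
\[
U_{k}:=Q\{y:r(x,y)>r(x,\bar{Y}_{k})\}+\xi_{k}\,Q\{y:r(x,y)=r(x,\bar{Y}_{k})\},
\]
where $\xi_{k}\stackrel{iid}{\sim}\mathrm{Unif}(0,1)$ are generated
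locally. The $U_{k}$ are i.i.d.\ uniform, and
$r(x,\bar{Y}_{k})=\rho(U_{k})$ almost surely.

Let $V_{k,1}:=-\ln(1-U_{k})\sim\mathrm{Exp}(1)$. Independently for each
$k$, the encoder extends $V_{k,1}$ to a Poisson process
$V_{k,1}<V_{k,2}<\cdots$ with rate $1$, and draws independent
$T_{k,i}\sim\mathrm{Unif}(k-1,k)$. The points $(T_{k,i},V_{k,i})$ form a
Poisson process with unit intensity on $(0,\infty)^{2}$. Since
$V_{k,i}\ge V_{k,1}\ge U_{k}$, every point $(T,V)$ satisfies
\begin{equation}
\rho(V)\le r(x,\bar{Y}_{\lceil T\rceil}).\label{eq:dom}
\end{equation}
The encoder finds the point $(T^{*},V^{*})$ that minimizes
$(T+1)/\rho(V)$, and sends $K=\lceil T^{*}\rceil$. The decoder outputs
$\tilde{Y}=\bar{Y}_{K}$.

By \eqref{eq:dom}, $K/r(x,\tilde{Y})\le(T^{*}+1)/\rho(V^{*})$. The latter
is at least $t$ only if no point satisfies $T<t\rho(V)-1$. Hence
\[
\PP\big(K\ge t\,r(x,\tilde{Y})\big)
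\le\exp\Big(-\int_{0}^{1}[t\rho(v)-1]_{+}\,\mathrm{d}v\Big)\le e^{1-t}.
\]

To check the distortion, let $(T^{\circ},V^{\circ})$ minimize
$T/\rho(V)$. The points $(T/\rho(V),V)$ with $V<1$ form a Poisson process
with intensity $\mathrm{d}s\,\rho(v)\mathrm{d}v$. Thus $V^{\circ}$ has
density $\rho$, and $\rho(V^{\circ})$ is distributed as $r(x,Y)$ with
$Y\sim P_{Y|X=x}$. The two minimality properties are
\[
\frac{T^{\circ}}{\rho(V^{\circ})}\le\frac{T^{*}}{\rho(V^{*})},\qquad
\frac{T^{*}+1}{\rho(V^{*})}\le\frac{T^{\circ}+1}{\rho(V^{\circ})}.
\]
Adding them gives $\rho(V^{*})\ge\rho(V^{\circ})$. By \eqref{eq:dom},
$r(x,\tilde{Y})$ stochastically dominates $r(x,Y)$, and \eqref{eq:dist}
follows.
\end{IEEEproof}

\medskip

We remark that this also gives a doubly exponential bound in the setting
of \eqref{eq:li1}, where one scheme without common randomness serves all
$\gamma$. The scheme above has
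$\E[\exp(K/(2r(X,\tilde{Y})))]\le\E[e^{(1+W)/2}]=2\sqrt{e}$. As in
\cite{li2024}, a mixture of two fixed codebooks preserves this inequality
and the distortion constraint, and naming the codebook at most doubles
$K$. Markov's inequality then gives
$\PP(\mathrm{PSDR}\ge\gamma)\le2\exp(1/2-2^{\gamma-2})$ for all $\gamma$.

We now complete the result on exact simulation.

\begin{IEEEproof}[Proof of the upper bound in Theorem \ref{thm:sim}]
Use the same codebook, fix $x$, and write $P=P_{Y|X=x}$. Consider the
random set $\mathcal{A}:=\{\bar{Y}_{k}:\,k<t\,r(x,\bar{Y}_{k})\}$. Apply
the max-flow min-cut theorem to the bipartite graph joining each
$y\in\mathcal{Y}$ to the subsets that contain it. This gives a coupling
of $\tilde{Y}\sim P$ and $\mathcal{A}$ with
\[
\PP(\tilde{Y}\notin\mathcal{A})=\max_{\mathcal{B}\subseteq\mathcal{Y}}
\big(P(\mathcal{B})-\PP(\mathcal{A}\cap\mathcal{B}\neq\emptyset)\big).
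\]
The encoder draws $\tilde{Y}$ given $\mathcal{A}$ from this coupling, and
sends the first index $K$ with $\bar{Y}_{K}=\tilde{Y}$. There is no
overflow when $\tilde{Y}\in\mathcal{A}$.

Let $p=P(\mathcal{B})$. At least $a-1$ positive integers are smaller than
$a$, so $\sum_{k}Q\{y\in\mathcal{B}:k<t\,r(x,y)\}\ge[tp-1]_{+}$. By
independence of the codewords, the term in the maximum is at most
\[
p-1+e^{-[tp-1]_{+}}.
\]
This equals $p$ for $p\le1/t$. On $[1/t,1]$ it is convex, with endpoint
values $1/t$ and $e^{1-t}\le1/t$. Hence it never exceeds $1/t$.
\end{IEEEproof}

\section{Removing the Common Randomness}

To prove Theorem \ref{thm:nocr}, we need one codebook that has a small
overflow probability and also meets the distortion constraint. We will
show that, after one codeword is chosen by hand, a random codebook meets
the distortion constraint with probability $1-O(t^{-1/2})$. Conditioning
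on this event has little effect on the overflow probability.

We use the Efron--Stein inequality \cite[Section 3.1]{blm2013}. For a
square-integrable function $S$ of countably many independent variables,
it gives
\begin{equation}
\mathrm{Var}[S]\le\frac{1}{2}\sum_{k}\E[(S-S'_{k})^{2}]
\le\sum_{k}\E[(S-S_{k})^{2}],\label{eq:es}
\end{equation}
where $S'_{k}$ is obtained by resampling the $k$-th variable, and $S_{k}$
is any function of the other variables.

\begin{IEEEproof}[Proof of the upper bound in Theorem \ref{thm:nocr}]
Let $t\ge6$ be large, and $\tau:=t-3$. Draw a codebook
$\mathfrak{C}=(\bar{Y}_{k})_{k}$ i.i.d.\ from $Q$. Reserve the indices
$k_{0}:=\lceil t\rceil-1$ and $k_{i}:=2^{i}\lceil t\rceil^{2}$ for
$i\ge1$, and call the other indices \emph{free}. Since
$\sum_{i\ge1}1/k_{i}\le t^{-2}$, for every $a>0$ we have
\begin{equation}
(t-1)a-2\le|\{k\text{ free}:\,k<ta\}|\le ta.\label{eq:count}
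\end{equation}
A free index $k$ is \emph{usable} if $k<t\,r(X,\bar{Y}_{k})$. The
expected number of usable indices is at most $t$. Let $Z$ be the largest
$\jmath(X,\bar{Y}_{k})$ over the usable indices, with $Z=-\infty$ if
there is none.

Let $\mu(x):=\E[\jmath(X,Y)|X=x]$. This is a relative entropy, so
$\mu(x)\ge0$, and $\E[\mu(X)]=R(D)$. Define the failure probability, the
surplus and the deficit of the codebook as
\begin{align*}
F&:=\PP(Z=-\infty\,|\,\mathfrak{C}),\\
S&:=\E\big[[Z-\mu(X)]_{+}\,\big|\,\mathfrak{C}\big],\\
\Delta&:=\E\big[[\mu(X)-Z]_{+}\mathbf{1}\{Z>-\infty\}\,\big|\,\mathfrak{C}\big].
\end{align*}

We first bound the failure probability. Fix $x$, and let
$w_{k}:=Q\{y:k<t\,r(x,y)\}$. These numbers are nonincreasing, with
$\sum_{k}w_{k}\ge t-1$ and $w_{k}\le t/k$. Using
$\ln(1-w)\le-w-w^{2}/2$, and keeping the quadratic terms only for
$k<k_{0}$,
\begin{align*}
\ln\prod_{k\text{ free}}(1-w_{k})
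&\le1-t+\sum_{i\ge1}\frac{t}{k_{i}}+w_{k_{0}}-\frac{k_{0}-1}{2}w_{k_{0}}^{2}\\
&\le1-t+\frac{1}{t}+\frac{1}{2(k_{0}-1)}.
\end{align*}
Therefore
\begin{equation}
\E[F]\le(1+O(1/t))e^{1-t}.\label{eq:F}
\end{equation}

Next, we show that the deficit is much smaller than the surplus on
average:
\begin{equation}
\E[\Delta]\le\frac{120}{\tau}\E[S].\label{eq:deficit}
\end{equation}
Condition on $X=x$ throughout the proof of this inequality. Write
$\mu=\mu(x)$, $G(u):=\PP(\jmath(x,Y)>u)$ and $p:=G(\mu)$. Since $\mu$ is
the mean of $\jmath(x,Y)$,
\[
\sigma:=\int_{\mu}^{\infty}G(u)\,\mathrm{d}u=\int_{-\infty}^{\mu}(1-G(u))\,\mathrm{d}u.
\]
By \eqref{eq:count}, the expected number of usable indices with
$\jmath(x,\bar{Y}_{k})>u$ is at least
$(t-1)G(u)-2Q\{y:\jmath(x,y)>u\}$. This is at least $\tau G(u)-2$ for all
$u$. It is at least $\tau G(u)$ for $u\ge0$, since then
$Q\{y:\jmath(x,y)>u\}\le G(u)$. Using $1-e^{-v}\ge v/(1+v)$,
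\begin{equation}
\E\big[[Z-\mu]_{+}\big]\ge\int_{\mu}^{\infty}\big(1-e^{-\tau G(u)}\big)\mathrm{d}u
\ge\frac{\tau\sigma}{1+\tau p}.\label{eq:surplus}
\end{equation}
For $u<\mu$, writing $G=G(u)\ge p$, we have
\begin{align*}
\PP(-\infty<Z\le u)
&\stackrel{(a)}{\le}\min\big\{e^{2-\tau G},\;t(1-G)e^{3-\tau G}\big\}\\
&\stackrel{(b)}{\le}4e^{3}(1-G)(1+\tau G)e^{-\tau G}\\
&\stackrel{(c)}{\le}\frac{16e^{2}(1-G)}{1+\tau p}.
\end{align*}
The first term in (a) bounds $\PP(Z\le u)$. The second is a union bound
over a usable index with value at most $u$. The expected number of such
indices is at most $t(1-G)$, and omitting one index lowers the expected
number of usable indices with value above $u$ by at most $1$. For (b),
use the first term if $G\le1/2$, and the second term with $t\le4\tau G$
otherwise. For (c), use $(1+v)^{2}e^{-v}\le4/e$ and $G\ge p$. Integrating
over $u<\mu$, comparing with \eqref{eq:surplus}, and averaging over $x$
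proves \eqref{eq:deficit}.

We now choose the codeword at index $k_{0}$. Let $\bar{S}:=\E[S]$. This
is finite, because $\PP(Z>u|X=x)\le tG(u)$ and $\jmath(X,Y)$ is
integrable. Let $b(y):=\E[[\jmath(X,y)-\mu(X)]_{+}]$. We claim that there
is a $y^{\circ}\in\mathcal{Y}$ with
\begin{equation}
\PP\big(\Delta\le\max\{S,b(y^{\circ})\}\big)\ge1-O(t^{-1/2}).\label{eq:good}
\end{equation}
If $\bar{S}=0$, this is immediate from \eqref{eq:deficit}, so assume
$\bar{S}>0$. If some $y^{\circ}$ has
$b(y^{\circ})\ge\bar{S}/\sqrt{\tau}$, then
$\PP(\Delta>b(y^{\circ}))\le120/\sqrt{\tau}$ by \eqref{eq:deficit} and
Markov's inequality.

Otherwise, $b(y)<\bar{S}/\sqrt{\tau}$ for all $y$. Let $S_{k}$ be the
surplus when index $k$ is deleted. Then
$0\le S-S_{k}\le b(\bar{Y}_{k})$. Also $\sum_{k}(S-S_{k})\le S$, since
for each $x$ at most one deletion changes $Z$. Applying \eqref{eq:es} to
the first $n$ codewords and letting $n\to\infty$ by monotone convergence,
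we obtain $\mathrm{Var}[S]\le\bar{S}^{2}/\sqrt{\tau}$. Thus
$\PP(S<\bar{S}/2)\le4/\sqrt{\tau}$, while
$\PP(\Delta>\bar{S}/2)\le240/\tau$. This proves \eqref{eq:good} for any
$y^{\circ}$.

Since $Q\{y:\jmath(x,y)\ge\mu(x)\}>0$, almost surely some $i\ge1$ has
$\jmath(X,\bar{Y}_{k_{i}})\ge\mu(X)$. By \eqref{eq:F} and
\eqref{eq:good}, we can fix a codebook for which this holds and the
usable indices are finite in number for almost all $x$, and for which
\[
\Delta\le\max\{S,b(y^{\circ})\},\qquad F\le(1+O(t^{-1/2}))e^{1-t}.
\]
Replace its codeword at $k_{0}$ by $y^{\circ}$. The candidates of the
encoder are the usable indices, together with $k_{0}$ if
$\jmath(X,y^{\circ})\ge\mu(X)$. It sends the candidate with the largest
value of $\jmath$. If there is no candidate, it sends the first $k_{i}$,
$i\ge1$, with $\jmath(X,\bar{Y}_{k_{i}})\ge\mu(X)$.

When $k_{0}$ is a candidate, $k_{0}<t\le t\,r(X,y^{\circ})$. Hence
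$\PP(K\ge t\,r(X,\tilde{Y}))\le F$. The positive part of
$\jmath(X,\tilde{Y})-\mu(X)$ has mean at least $\max\{S,b(y^{\circ})\}$,
and its negative part has mean at most $\Delta$. Therefore
\eqref{eq:dist} holds.
\end{IEEEproof}

\section{Pointwise Redundancy with Prefix-free Condition}

A prefix-free code has to divide its Kraft sum among the possible
lengths. For the converse, we spread the information density over many
values so that no division is sufficient.

\begin{IEEEproof}[Proof of the lower bound in Theorem \ref{thm:pf}]
Let $t$ be large, and set
\[
R_{1}:=\max\{R,\sqrt{t}\},\qquad\nu:=R_{1}-\log R_{1}-1,\qquad
s:=\frac{t}{(1-1/R_{1})\nu}.
\]
For $U\sim\mathrm{Unif}(0,1)$, define
\[
V:=a(e^{-sU}-e^{-s}),\qquad a:=\frac{\nu}{\phi(s)-e^{-s}}.
\]
Then $V$ is nonnegative and bounded, and $\E[V]=\nu$. Let
$j_{1}:=\lceil\gamma+\log R_{1}\rceil$ and $J:=j_{1}+\lfloor V\rfloor$,
and let $j_{2}$ be the largest value of $J$. Apply Lemma \ref{lem:subset}
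with $\alpha=2^{-j_{2}}$, taking $\Theta=t2^{-J}$ with probability
$R/R_{1}$ (independently of $U$), and $\Theta=1$ otherwise. Since
$c(X)\ge\Theta$,
\[
R(D)\le\E[-\log\Theta]\le\frac{R}{R_{1}}(\nu+\log R_{1}+1)=R.
\]
When $\Theta=t2^{-J}$, we have $\jmath(X,y)+\gamma\le0$ for $y\notin X$,
and $\jmath(X,y)+\gamma\le J$ for $y\in X$. An overflow therefore occurs
unless some codeword shorter than $J$ has its reconstruction in $X$.

Condition on the common randomness, and let $N_{j}<2^{j}$ be the number
of codewords shorter than $j$. A codeword of length $l$ contributes
$\sum_{j>l}2^{-j}=2^{-l}$ to $\sum_{j}N_{j}2^{-j}$, so this sum is at
most $1$ by Kraft's inequality. For $v\ge0$, let $p(v):=N_{j}2^{-j}$
where $j=j_{1}+\lfloor v\rfloor$. Then $\int_{0}^{\infty}p\le1$. By
\eqref{eq:miss}, up to a term that vanishes as $n\to\infty$ uniformly
over codes, the overflow probability is at least
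\[
\frac{R}{R_{1}}\E\big[(1-t2^{-J})^{N_{J}}\big]
\ge\frac{R}{R_{1}}\E\big[e^{-s\nu p(V)}\big].
\]
Here we used $1-\theta\ge e^{-\theta/(1-\theta)}$ and
$t2^{-J}\le1/R_{1}$. We have
\begin{align*}
\E\big[e^{-s\nu p(V)}\big]
&\stackrel{(a)}{\ge}\E\big[e^{-sU}(1+sU-s\nu p(V))\big]\\
&\stackrel{(b)}{\ge}\phi(s)+(\phi(s)-e^{-s})-\frac{\nu}{a}\\
&=\phi(s),
\end{align*}
where (a) uses the tangent to $w\mapsto e^{-w}$ at $w=sU$. For (b), we
have $\E[sUe^{-sU}]=\phi(s)-e^{-s}$, and the change of variable from $U$
to $V$ gives $\E[e^{-sU}p(V)]\le1/(as)$.

By \eqref{eq:phi}, $\phi(s)\ge(1-O(R_{1}^{-1}\log R_{1}))\phi(t/R_{1})$.
In both cases of the definition of $R_{1}$, we have
$(R/R_{1})\phi(t/R_{1})\ge(1-e^{-\sqrt{t}})\phi(t/R)$. Hence
\[
\Psi_{\mathrm{cr}}(R,\gamma)\ge\big(1-O(\gamma2^{-\gamma/2})\big)\phi(t/R),
\]
which implies the stated lower bound.
\end{IEEEproof}

\medskip

For achievability, we give the lengths near $z$ a Kraft weight of about
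$\PP(\jmath(X,Y)\ge z)/R$. This weight, evaluated at the realized
information density, is stochastically at least $U/R$. This is the origin
of the uniform variable in Theorem \ref{thm:pf}. We use the following
known result (\cite[Equation (29)]{li2021}, see \cite[Section II]{li2024}).

\begin{lem}[Poisson functional representation]\label{lem:pfr}
Let $P$ have density $f$ with respect to $Q$. Let
$\bar{Y}_{k}\stackrel{iid}{\sim}Q$, let $(T_{k})_{k}$ be an independent
Poisson process with rate $1$, and let
$K=\mathrm{argmin}_{k}T_{k}/f(\bar{Y}_{k})$. Then $\bar{Y}_{K}\sim P$.
Given $\bar{Y}_{K}=y$, the index $K$ is geometric with mean at most
$f(y)+1$.
\end{lem}

Both upper bounds in Theorem \ref{thm:pf} follow from one construction.

\begin{prop}\label{prop:pf}
Let $m$ be an integer larger than an absolute constant, and let $R\ge1$.
Every instance with $R(D)\le R$ has a prefix-free scheme without common
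randomness such that, for all $\gamma\in[2m,8m]$,
\[
\PP(\mathrm{PSDR}\ge\gamma)\le(1+O(1/m))\,\phi(2^{\gamma}/R).
\]
\end{prop}

\begin{IEEEproof}
We start with a random codebook. For each $x$, condition $P_{Y|X=x}$ on
the event $r(x,Y)\ge1/m$. This removes the outputs with the largest
distortions, so the expected distortion remains at most $D$. The removed
probability is at most $1/m$, so the new density is at most $\beta r$,
where $\beta:=m/(m-1)$. Apply Lemma \ref{lem:pfr} to this channel, with
the times $T_{k}$ generated locally by the encoder. Write
$\tilde{Y}=\bar{Y}_{K}$, $\tilde{r}=r(X,\tilde{Y})$ and
$Z=\log\tilde{r}$. For integers $N\ge0$,
\begin{equation}
\PP(K>N\,|\,X,\tilde{Y})\le\exp\Big(-\frac{N}{1+\beta\tilde{r}}\Big).\label{eq:geom}
\end{equation}
Since $\tilde{r}\ge1/m$, the event $B:=\{K\ge2^{m-1}\tilde{r}\}$
satisfies
\begin{equation}
\PP(B)\le\exp\Big(-\frac{2^{m-1}-m}{m+2}\Big)\le2^{-39m}.\label{eq:B}
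\end{equation}

We next assign a length $L(k)$ to each index. Let $n_{0}:=2^{40m}$, and
let $L(k):=\lceil\log k\rceil+m$ for $k\le n_{0}$. Let
$\bar{G}(z):=\PP(\jmath(X,Y)\ge z)$, computed under the original test
channel. The indices $k>n_{0}$ receive nondecreasing lengths, where each
integer $j>9m$ is used exactly
\[
a_{j}:=\Big\lfloor\Big(1-\frac{1}{m}\Big)\frac{2^{j}\bar{G}(j-8m)}{R}\Big\rfloor+1
\]
times. To bound their Kraft sum, let $A:=\{\jmath(X,Y)>\log e\}$. The
inequalities $\log r\ge(1-1/r)\log e$ and $\E[1/r(X,Y)]\le1$ give
$\E[\jmath(X,Y)\mathbf{1}_{A^{c}}]\ge-\PP(A)\log e$. Hence
$\E[[\jmath(X,Y)-\log e]_{+}]\le R$. It follows that
$\sum_{i>m}\bar{G}(i)\le R$, and
\begin{equation}
\sum_{k>n_{0}}2^{-L(k)}\le1-\frac{1}{m}+2^{-9m}.\label{eq:kraft}
\end{equation}

For $\gamma\in[2m,8m]$, consider the event
$O_{\gamma}:=\{L(K)\ge Z+\gamma\}$. Suppose that $B$ does not occur. If
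$K\le n_{0}$, then $L(K)<Z+2m$, so $O_{\gamma}$ does not occur. If
$K>n_{0}$, then $Z>39m$. In that case, let $J:=\lceil Z+\gamma\rceil-1$
be the largest length that avoids an overflow. We have $J\ge10m$,
$J-8m\le Z$ and $2^{J+1}\ge t\tilde{r}$. Thus $O_{\gamma}$ requires
\[
K>\sum_{9m<j\le J}a_{j}\ge\Big(1-\frac{1}{m}\Big)(1-2^{-m})\frac{t\tilde{r}\,\bar{G}(Z)}{R}.
\]
Let $\kappa:=(1-1/m)(1-2^{-m})/(\beta+2^{-39m})=1-O(1/m)$. We obtain
\begin{align}
\PP(O_{\gamma})
&\stackrel{(a)}{\le}2^{-39m}+\E\big[e^{-\kappa t\bar{G}(Z)/R}\big]\nonumber\\
&\stackrel{(b)}{\le}2^{-39m}+\beta\,\E\big[e^{-\kappa t\bar{G}(\jmath(X,Y))/R}\big]\nonumber\\
&\stackrel{(c)}{\le}2^{-39m}+\frac{\beta}{\kappa}\phi(t/R).\label{eq:over}
\end{align}
Here (a) is by \eqref{eq:geom} and \eqref{eq:B}, and (b) is by the bound
$\beta r$ on the density. For (c), we use
$\PP(\bar{G}(\jmath(X,Y))\le u)\le u$ and then \eqref{eq:phi}.

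It remains to remove the common randomness. Let
$\Gamma:=\{2m+i/m:\,i=0,\ldots,6m^{2}\}$. Call
$(\bar{Y}_{k})_{k\le n_{0}}$ the \emph{head} of the codebook, and
$\mathfrak{R}:=(\bar{Y}_{k})_{k>n_{0}}$ its \emph{remainder}. Let
$F_{\gamma}:=\PP(O_{\gamma}|\mathfrak{R})$ and
$\pi_{k}:=\PP(K=k|\mathfrak{R})$. For $k>n_{0}$, the event $K=k$ implies
$B$ or $r(X,\bar{Y}_{k})>2^{39m}$. Since $\E[r(X,y)]=1$ for $Q$-almost
all $y$, Markov's inequality gives
\[
\pi_{k}\le\PP(B|\mathfrak{R})+2^{-39m}.
\]
Resampling $\bar{Y}_{k}$ changes $(K,\tilde{Y})$ only if $k$ is selected
before or after the resampling. It therefore changes $F_{\gamma}$ by at
most $\pi_{k}+\pi'_{k}$, where $\pi'_{k}$ has the same distribution as
$\pi_{k}$. By \eqref{eq:es}, \eqref{eq:B} and $\sum_{k}\pi_{k}\le1$,
\[
\mathrm{Var}[F_{\gamma}]\le2\sum_{k>n_{0}}\E[\pi_{k}^{2}]\le4\cdot2^{-39m}.
\]
Let $\mathcal{G}$ be the event that
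$F_{\gamma}\le\PP(O_{\gamma})+2^{-10m}$ for all $\gamma\in\Gamma$.
Chebyshev's inequality gives
$q:=\PP(\mathcal{G}^{c})\le4|\Gamma|2^{-19m}\le2^{-10m}$.

Fix a remainder in $\mathcal{G}$ whose conditional expected distortion is
at most $\E[d(X,\tilde{Y})|\mathcal{G}]$. By Carath\'eodory's theorem, we
can replace the random head by a mixture of $\ell:=|\Gamma|+2$ fixed
heads, without changing this distortion or any $F_{\gamma}$,
$\gamma\in\Gamma$. If $q>0$, also fix an entire spare codebook whose
expected distortion is at most $\E[d(X,\tilde{Y})|\mathcal{G}^{c}]$.

With probability $q$, the encoder uses the spare codebook, and describes
the selected index $K$ with $m+K$ bits. Otherwise, it draws a head from
the mixture and selects $K$ using that head and the fixed remainder. It
then uses $L(K)$ bits, to describe both the head and $K$ if $K\le n_{0}$,
and to describe only $K$ if $K>n_{0}$. By \eqref{eq:kraft}, the total
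Kraft sum is at most
\[
1-\frac{1}{m}+2^{-9m}+\ell(1+\ln n_{0})2^{-m}+2^{-m}\le1,
\]
so a prefix-free code with these lengths exists. Its expected distortion
is at most
\[
(1-q)\E[d(X,\tilde{Y})|\mathcal{G}]+q\,\E[d(X,\tilde{Y})|\mathcal{G}^{c}]\le D.
\]

For $\gamma\in\Gamma$, \eqref{eq:over} shows that the overflow
probability is at most $(\beta/\kappa)\phi(t/R)+3\cdot2^{-10m}$. Since
$\phi(t/R)\ge\phi(2^{8m})\ge2^{-8m-1}$, this is $(1+O(1/m))\phi(t/R)$.
Rounding any other $\gamma\in[2m,8m]$ down to $\Gamma$ costs a factor of
at most $2^{1/m}$ by \eqref{eq:phi}.
\end{IEEEproof}

\medskip

Taking $m=\lfloor\gamma/2\rfloor$ gives the upper bound on
$\Psi(R,\gamma)$ in Theorem \ref{thm:pf}. For \eqref{eq:allc}, take
$m=\lfloor(\log R)/4\rfloor$ and write $\gamma=\log R+c$. Proposition
\ref{prop:pf} covers $\gamma\in[2m,8m]$. For $\gamma<2m$, the claim holds
because $\phi(2^{c})\ge1-R^{-1/2}$. For $\gamma>8m$, the overflow
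probability is at most its value at $8m$, which is $O(1/R)$. This
completes the proof of Theorem \ref{thm:pf}.

Our results without common randomness, and those for prefix-free codes,
are sharp only asymptotically. We do not know whether
$\Phi(\gamma)=e^{1-2^{\gamma}}$ for every $\gamma\ge0$, or whether a
single scheme can attain the bound in Theorem \ref{thm:nocr} for all
large $\gamma$ at once.

\end{document}
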